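# Sparse Approximation and Coresets with Fewer Gradients than Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a concave function $f$ on the simplex with $n$ vertices, $k$ steps of the Frank-Wolfe algorithm yield a point with about $k$ nonzero entries and duality gap about $8C_f/k$, where $C_f$ is Clarkson's measure of nonlinearity. Here it is shown that, for any fixed $\delta>0$ and large $k$, a randomized algorithm finds a point with at most $k$ nonzero entries and gap at most $(2+\delta)C_f/k$ using only $O(\sqrt{k\log n})$ gradient evaluations, all at sparse points. The constant 2 is best possible. Deterministic algorithms need $\Omega(k)$ evaluations, and over a wide range of $n$ the randomized bound is optimal within a factor of $O(\sqrt{\log k})$. For coresets, a tight trade-off is given between size, quality, and number of rounds.

## 1 Introduction

This paper concerns the problem

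$$\max_{x\in S} f(x), \tag{1}$$

where $f$ is concave and continuously differentiable, and $S$ is the convex hull of the unit vectors $e(1),\dots,e(n)$ of $\mathbb R^n$, with $n\ge2$. Let $x_*$ be a maximizer. A point is *$k$-sparse* if it has at most $k$ nonzero entries. The quality of a point $x$ is measured by

$$\operatorname{err}(x):=f(x_*)-f(x),\qquad \operatorname{gap}(x):=\max_i\nabla f(x)_i-x^\top\nabla f(x).$$

The second quantity is the difference between the Wolfe dual and primal values at $x$, and $\operatorname{err}(x)\le\operatorname{gap}(x)$.

Clarkson [Cla10] showed that many results on enclosing balls, support vector machines, and boosting follow from the analysis of the Frank-Wolfe algorithm [FW56] for (1). That algorithm spends one gradient evaluation on each new nonzero entry. After $k$ steps its error is at most $4C_f/(k+3)$, and some iterate has had gap at most about $8C_f/k$ [Cla10, Theorems 2.2 and 2.3]. The measure $C_f$ is recalled in §2.1. Throughout, a positive bound $C\ge C_f$ is assumed to be given.

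The same sparsity and accuracy can be had with far fewer evaluations. The basic tool is Algorithm 1.1. In it, $\operatorname{sample}_m(z)$ is the average of $m$ freshly and independently drawn vertices, each equal to $e(i)$ with probability $z_i$.

> **Algorithm 1.1.** *Given $C$ and positive integers $T$, $m$:*
>
> *Let $z_0:=(1/n,\dots,1/n)$ and $x_0:=e(1)$. For $t=1,\dots,T$, with $\alpha_t:=2/(t+1)$:*
>
> - $y_t:=(1-\alpha_t)x_{t-1}+\alpha_t\operatorname{sample}_m(z_{t-1})$;
> - *let $z_t\in S$ have $(z_t)_i$ proportional to $(z_{t-1})_i\exp\big(t\,\nabla f(y_t)_i/(8C)\big)$;*
> - $x_t:=(1-\alpha_t)x_{t-1}+\alpha_t\operatorname{sample}_m(z_t)$.
>
> *Return $x_T$.*

Running it on a sequence of linearly perturbed problems gives the main result.

**Theorem 1.2.** *Fix $\delta\in(0,1]$. For every $k\ge k_0(\delta)$, a randomized algorithm returns a $k$-sparse point $x\in S$ with*

$$\operatorname{err}(x)\le\operatorname{gap}(x)\le(2+\delta)\,C/k .$$

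*The expected number of gradient evaluations is $O_\delta(\min\{k,\sqrt{k\ln n}\})$, and each is made at an $O_\delta(k)$-sparse point.*

The other results show how far this can go:

- The constant 2 cannot be lowered (§5.1).
- When $n\ge2k$, a deterministic algorithm needs $\Omega(k)$ evaluations to find a $k$-sparse point of error $O(C/k)$ (§5.2).
- When $n\ge k^2$ and $\ln n\le k/\ln k$, a randomized algorithm needs $\Omega(\sqrt{k\ln n/\ln k})$ evaluations for such an error, even if its output may be dense (§5.3).
- For coresets of size $s$ found in $T$ rounds, the best gap is $\Theta(C/\sqrt{sT})$, in the range given in §4.

### 1.1 Sparse approximation

The existence of $k$-sparse points of error $O(1/k)$ goes back to the sampling argument of Maurey [Pis81], and this order cannot be improved [Jag11]. Recently He, Mo, and Wang [HMW26] lowered the leading constant in the Frank-Wolfe bound $2LD^2/k$, for $L$-smooth functions on domains of diameter $D$. They obtain $1.91$ for general norms and nearly $1$ for the Euclidean norm, still with one gradient per new vertex.

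**Primal/Dual Approximation.** In geometric applications the gap matters more than the error, since it controls the radius of the enclosing ball, or the margin of the classifier, that $x$ defines. It is also harder to keep small. Sampling $k$ vertices from an exact optimum can give a gap of order $C_f/\sqrt k$, as it does for $f(x)=-(x_1-x_2)^2$ with $n=2$. Clarkson's algorithm with "away" steps attains gap $2C_f/k$ [Cla10, Theorem 5.2], so the existence of the points in Theorem 1.2 was known. What is new is the number of evaluations.

| Method | Gap with about $k$ nonzero entries | Evaluations |
|---|---|---|
| Frank-Wolfe | about $8C/k$ | $k$ |
| "Away" steps | $2C/k$ | shown to be finite |
| Accelerate, then sample | $O(C/\sqrt k)$ | $O(\sqrt{k\ln n})$ |
| Theorem 1.2 | $(2+\delta)C/k$ | $O_\delta(\min\{k,\sqrt{k\ln n}\})$ |

### 1.2 Coresets

For an index set $N$, let $x_N$ maximize $f$ on the face $S_N$ spanned by $\{e(i)\mid i\in N\}$. The set is a *coreset*, in Clarkson's sense, if $\operatorname{gap}(x_N)$ is small. This asks for more than a sparse point of small gap, and Clarkson's construction [Cla10, Theorem 4.3] takes $O(C/\epsilon)$ rounds for gap $\epsilon$.

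The results of §4 show that this many rounds are necessary for coresets of size $O(C/\epsilon)$, even with randomization. So the two notions have different complexity. On the other hand, when $\ln n\le C/\epsilon$, allowing size $O((C/\epsilon)^{4/3})$ reduces the number of rounds to $O((C/\epsilon)^{2/3}\ln^{1/3}n)$.

### 1.3 Accelerated Methods

Without sampling, Algorithm 1.1 is a known form of Nesterov's accelerated method with the entropy distance [Nes05, AT06]. That method has dense iterates. Following it by Maurey's sampling already gives a $k$-sparse point of *error* $O(C/k)$ in $O(\sqrt{k\ln n})$ evaluations. For the error alone, Algorithm 1.1 adds only that the evaluation points are sparse.

Conditional gradient sliding [LZ16] and its refinements [Gar25] use $O(1/\sqrt\epsilon)$ gradients and about $1/\epsilon$ vertices for error $\epsilon$. Their bounds involve the Euclidean smoothness constant, which can be of order $nC_f$: take $f(x)=-(a^\top x)^2$ with $a$ a balanced sign vector. These methods are deterministic, so by §5.2 that constant cannot be replaced by $C_f$.

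The algorithm closest to Algorithm 1.1 is that of Dubois-Taine *et al.* [DBBT22], which averages many randomly perturbed Frank-Wolfe vertices per gradient. Its analysis carries a variance factor that equals $n$ for the $\ell_1$ norm, and it measures the gap against a separate dual iterate. Maurey's sampling has also been used inside mirror descent, for differential privacy [GGP24].

The passage from error to gap in §2.4 is modeled on Ekeland's variational principle [Eke74], and on recursive regularization for finding small gradients [AZ18, LOZ23]. Section 3 uses the minimax concave penalty [Zha10], handled by repeated linearization as in [ZL08]. The lower bounds draw on resisting oracles [NY83] and locally smoothed maxima of affine functions [GN15]. For randomized algorithms in the smooth $\ell_1$ setting, Diakonikolas and Guzmán [DG20] proved a lower bound of $\Omega(\epsilon^{-2/5}/\ln n)$ that also allows parallel queries. For sequential algorithms, §5.3 obtains the exponent $1/2$.

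### 1.4 Outline

Section 2 analyzes Algorithm 1.1 and proves Theorem 1.2 with an unspecified constant in place of $2+\delta$. Section 3 obtains the sharp constant. Coresets are treated in §4, the remaining lower bounds in §5, and some applications in §6.

## 2 Primal and Primal/Dual Approximation

The proofs use the convex function $F:=-f$, so that $\operatorname{gap}(x)=\max_i(x-e(i))^\top\nabla F(x)$. Write

$$\Gamma(K):=\min\{K,\sqrt{K\ln n}\}.$$

### 2.1 The measure $C_f$

Let

$$D(y,x):=F(y)-F(x)-(y-x)^\top\nabla F(x),$$

$$B(x,y):=D(x,y)+D(y,x)=(y-x)^\top(\nabla F(y)-\nabla F(x)).$$

The measure $C_f$ is the least number such that

$$D(y,x)\le C_f\,\alpha^2\quad\text{whenever } x,z\in S \text{ and } y=x+\alpha(z-x)\in S. \tag{2}$$

As in [Cla10], $\alpha$ may be negative. Adding a linear function to $f$ does not change $C_f$. If $i'$ attains the maximum in $\operatorname{gap}(x)$, then (2) gives

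$$F\big((1-\beta)x+\beta e(i')\big)\le F(x)-\beta\operatorname{gap}(x)+C\beta^2\qquad(0\le\beta\le1). \tag{3}$$

**Lemma 2.1.** *For $x,y\in S$, and $v$ with $\sum_iv_i=0$,*

$$D(y,x)\le C\|y-x\|_1^2,\qquad |v^\top(\nabla F(y)-\nabla F(x))|\le\sqrt{2C\,B(x,y)}\;\|v\|_1 .$$

*Proof.* Suppose first that $F$ is twice continuously differentiable, with Hessian $H(x)$ along the affine hull of $S$. Letting $\alpha\to0$ in (2) gives $(e(i)-x)^\top H(x)(e(i)-x)\le2C$. Since $v=\sum_iv_i(e(i)-x)$, the triangle inequality for the seminorm defined by $H(x)$ gives $v^\top H(x)v\le2C\|v\|_1^2$. The first claim follows from Taylor's theorem.

For the second, let $\bar H$ be the average of $H$ over $[x,y]$. The left side is $|v^\top\bar H(y-x)|$, and $(y-x)^\top\bar H(y-x)=B(x,y)$. Apply the Cauchy-Schwarz inequality.

In general, let $U$ have a smooth density with compact support in the relative interior of $S$, and put $F_\eta(x):=\mathbf E\,F((1-\eta)x+\eta U)$. This function is smooth and convex. It satisfies (2), because each map $x\mapsto(1-\eta)x+\eta U$ is affine and takes $S$ into $S$. Apply the smooth case and let $\eta\to0$. □

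### 2.2 Sampling

The first bound below is a version of Maurey's. The second uses the replace-one argument of stability theory [BE02].

**Lemma 2.2.** *Let $c,z\in S$ and $\alpha\in[0,1]$. Put $y:=(1-\alpha)c+\alpha z$ and $Y:=(1-\alpha)c+\alpha\operatorname{sample}_m(z)$. Then*

$$\mathbf E F(Y)\le F(y)+C\alpha^2/m,\qquad \mathbf E B(Y,y)\le4C\alpha^2/m .$$

*Proof.* Let $\tau:=\alpha/m$, and let $V_1,\dots,V_m$ be the sampled vertices. For fixed $u\in S$, by (2) and then convexity,

$$\mathbf E F((1-\tau)u+\tau V_j)\le F(u)+\tau(z-u)^\top\nabla F(u)+C\tau^2\le F((1-\tau)u+\tau z)+C\tau^2 .$$

Write $y=(1-\alpha)c+\sum_{j=1}^m\tau z$, and replace the copies of $z$ by the $V_j$ one at a time. The total expected increase is at most $mC\tau^2$, which is the first claim.

Let $Y^j$ be $Y$ with $V_j$ replaced by an independent copy. Using $\mathbf EY=y$, and then the symmetry between $Y$ and $Y^j$,

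$$\mathbf E B(Y,y)=\sum_j\tau\,\mathbf E(V_j-z)^\top\nabla F(Y)=\sum_j\mathbf E(Y-Y^j)^\top\nabla F(Y)=\frac12\sum_j\mathbf E B(Y,Y^j).$$

By Lemma 2.1, $B(Y,Y^j)\le2C(2\tau)^2$, and the second claim follows. □

### 2.3 Primal Bounds

**Theorem 2.3.** *The points $x_t$ and $y_t$ of Algorithm 1.1 are $mt$-sparse for $t\ge1$, and*

$$\mathbf E\operatorname{err}(x_T)\le\frac{16C\ln n}{T(T+1)}+\frac{28C}{m(T+1)} .$$

*Proof.* The sparsity is clear, since $\alpha_1=1$. Put

$$\bar y_t:=(1-\alpha_t)x_{t-1}+\alpha_tz_{t-1},\qquad \bar x_t:=(1-\alpha_t)x_{t-1}+\alpha_tz_t,$$

and let $r:=\|\bar x_t-\bar y_t\|_1=\alpha_t\|z_t-z_{t-1}\|_1$ and $B_t:=B(y_t,\bar y_t)$. By Lemma 2.1,

$$\begin{aligned}D(\bar x_t,y_t)&=D(\bar x_t,\bar y_t)+D(\bar y_t,y_t)+(\bar x_t-\bar y_t)^\top(\nabla F(\bar y_t)-\nabla F(y_t))\\&\le Cr^2+B_t+r\sqrt{2CB_t}\;\le\;2Cr^2+\tfrac32B_t .\end{aligned}$$

This holds for every outcome, so the dependence of $z_t$ on $y_t$ is harmless.

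Let $\ell_t\le F$ be the linear approximation of $F$ at $y_t$. Then

$$F(\bar x_t)\le(1-\alpha_t)F(x_{t-1})+\alpha_t\ell_t(z_t)+D(\bar x_t,y_t).$$

Lemma 2.2, applied conditionally to each of the two samples, now gives

$$\mathbf EF(x_t)\le\mathbf E\big[(1-\alpha_t)F(x_{t-1})+\alpha_t\ell_t(z_t)+2C\alpha_t^2\|z_t-z_{t-1}\|_1^2\big]+7C\alpha_t^2/m .$$

Multiply by $A_t:=t(t+1)/2$, noting that $A_t(1-\alpha_t)=A_{t-1}$, $A_t\alpha_t=t$, and $A_t\alpha_t^2\le2$. With $\mathrm{KL}$ denoting relative entropy, Pinsker's inequality $\|z-z'\|_1^2\le2\,\mathrm{KL}(z\|z')$ yields

$$A_t\mathbf EF(x_t)\le A_{t-1}\mathbf EF(x_{t-1})+\mathbf E\big[t\ell_t(z_t)+8C\,\mathrm{KL}(z_t\|z_{t-1})\big]+14C/m .$$

By the formula for $z_t$, the bracket equals

$$t\ell_t(x_*)+8C\big(\mathrm{KL}(x_*\|z_{t-1})-\mathrm{KL}(x_*\|z_t)\big).$$

Sum over $t$, using $\ell_t(x_*)\le F(x_*)$ and $\mathrm{KL}(x_*\|z_0)\le\ln n$. The result is $A_T\mathbf E\operatorname{err}(x_T)\le8C\ln n+14CT/m$. □

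**Corollary 2.4.** *For real $K\ge1$ there is a procedure $\mathrm{Solve}(K)$ that makes $O(\Gamma(K))$ evaluations and returns a point of expected error at most $C/K$. Its output and evaluation points are $63K$-sparse.*

*Proof.* If $K\ge\ln n$, use Algorithm 1.1 with $T:=\lceil6\sqrt{K\ln n}\rceil\le7K$ and $m:=\lceil56K/T\rceil$. Otherwise take $T:=\lceil4K\rceil$ Frank-Wolfe steps from a vertex, with step sizes $\alpha_t$. By (3) these satisfy $A_t\operatorname{err}(x_t)\le A_{t-1}\operatorname{err}(x_{t-1})+2C$, so the final error is at most $4C/(T+1)$. □

By Lemma 2.2, applying $\operatorname{sample}_k$ to the output of $\mathrm{Solve}(k/\delta)$ gives a $k$-sparse point of expected error at most $(1+\delta)C/k$.

### 2.4 Primal/Dual Bounds

By (3), error $\gamma^2/C$ implies gap $2\gamma$, but so small an error can require about $(C/\gamma)^2$ nonzero entries. The remedy is to charge a small price for any weight moved away from the current point. The optimum of the priced problem is then nearby, so it lies in a small copy of $S$, on which the nonlinearity is small. This is repeated with geometrically decreasing price increments.

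**Theorem 2.5.** *Let $x_0\in S$, $h>0$, and $0<\gamma\le C$, and put $Q:=Ch/\gamma^2$. There is a procedure that makes $O(\Gamma(Q))$ evaluations, and whose output and evaluation points have $O(Q)$ nonzero entries outside the support of $x_0$. If $\operatorname{err}(x_0)\le h$, then with probability at least $3/4$ the output has gap at most $3\gamma$.*

*Proof.* Define

$$h_j:=16^{-j}h,\qquad\lambda_j:=2^{-j}\gamma,\qquad\Lambda_j:=\lambda_1+\dots+\lambda_j\le\gamma,$$

with $\Lambda_0:=0$. Let $J\ge0$ be least with $16^J\ge Q$, so that $h_J\le\gamma^2/C$. For a pair $u=(x,P)\in S\times\mathbb R$, put $\hat F(u):=F(x)+P$.

We construct pairs $u_j=(x_j,P_j)$ with $P_j\ge0$, starting from $u_0:=(x_0,0)$. The aim is to maintain

$$\hat F\big((1-\beta)u_j+\beta(z,\Lambda_j)\big)\ge\hat F(u_j)-h_j\qquad\text{for all }z\in S,\ \beta\in[0,1]. \tag{4}$$

For $j=0$ this is the hypothesis $\operatorname{err}(x_0)\le h$.

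For $1\le j\le J$, let $W_j$ be the convex set of all pairs $(1-\beta)u_{j-1}+\beta(z,\Lambda_j)$ with $z\in S$ and $\beta\in[0,1]$. Let $W_j'$ be the part with $\beta\le R_j:=\min\{1,h_{j-1}/\lambda_j\}$. It is the convex hull of $n+1$ points, namely $u_{j-1}$ and the pairs $(1-R_j)u_{j-1}+R_j(e(i),\Lambda_j)$. Minimizing $\hat F$ over $W_j'$ is therefore an instance of (1) with $n+1$ variables, and a gradient for it costs one gradient of $F$.

The $x$-components of any two points of $W_j'$ are within $\ell_1$ distance $2R_j$. By Lemma 2.1, the nonlinearity of this instance is at most

$$C_j:=4C(h_{j-1}/\lambda_j)^2=2^{10}\,64^{-j}\,Qh .$$

Let $u_j$ be the result of $\mathrm{Solve}(K_j)$ on this instance, where $K_j:=2^{12-j}Q$. Here $K_j\ge1$, since $Q>16^{j-1}$. The expected error is at most $C_j/K_j=2^{-j-2}h_j$. By Markov's inequality and a union bound, with probability at least $3/4$ every $u_j$ is within $h_j$ of optimal in $W_j'$. Suppose this happens.

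If (4) holds for $j-1$, then a point of $W_j$ with parameter $\beta$ has value at least $\hat F(u_{j-1})-h_{j-1}+\beta\lambda_j$. Points with $\beta>R_j$ are thus worse than $u_{j-1}$, and $u_j$ is within $h_j$ of optimal in all of $W_j$. Since $W_j$ is convex and contains $u_j$ and every $(z,\Lambda_j)$, this gives (4) for $j$.

The output is $x_J$. Combining (4) for $j=J$ with (3),

$$-h_J\le-\beta\operatorname{gap}(x_J)+C\beta^2+\beta(\Lambda_J-P_J).$$

Taking $\beta:=\gamma/C$ gives $\operatorname{gap}(x_J)\le3\gamma$.

Stage $j$ adds $O(K_j)$ nonzero entries and makes $O(\Gamma(K_j))$ evaluations. The $K_j$ decrease geometrically, so the totals are $O(Q)$ and $O(\Gamma(Q))$. □

**Theorem 2.6.** *For $0<\epsilon\le C$, an $O(C/\epsilon)$-sparse point of gap at most $\epsilon$ can be found with $O(\Gamma(C/\epsilon))$ expected evaluations.*

*Proof.* With probability at least $3/4$, $\mathrm{Solve}(4C/\epsilon)$ returns a point of error at most $\epsilon$. Apply Theorem 2.5 to it with $h:=\epsilon$ and $\gamma:=\epsilon/3$. Both steps succeed with probability at least $1/2$. One more evaluation checks the gap, and on failure we start again. □

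## 3 Optimal Sparsity Via Rounding

The number of entries added by Theorem 2.5 is negligible if $h$ is much smaller than $C/k$. No $k$-sparse point need have such a small error for $F$ itself. We will find one that has it for $F$ plus a small linear function.

For the analysis, add a constant to $F$ so that $\min_SF=0$. Let $0<\eta\le1/8$ and $0<\tau\le\eta^3$, and put

$$\lambda:=2C\tau,\qquad\rho(t):=C\big(\tau^2-(\tau-t)_+^2\big),\qquad\Phi(x):=F(x)+\sum_i\rho(x_i).$$

On $t\ge0$ the function $\rho$ is concave, with $\rho(0)=0$ and $0\le\rho'\le\lambda$.

> **Algorithm 3.1** ($\mathrm{Round}$). *Given $y\in S$:*
>
> *For each $i$ in turn with $y_i<\tau$, replace entry $i$ by $\tau$ with probability $y_i/\tau$, and by $0$ otherwise.*
>
> *If the sum of the entries ever leaves $[1-\eta,1+\eta]$, start again from $y$.*
>
> *Return the final vector, divided by its sum.*

**Lemma 3.2.** *The output $X$ of Algorithm 3.1 is $((1+\eta)/\tau)$-sparse, and $\mathbf E\Phi(X)\le(1+8\eta)\Phi(y)$.*

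*Proof.* Before the division, each nonzero entry is at least $\tau$, and the sum is at most $1+\eta$. This gives the sparsity. The changes made in one attempt are independent, with mean zero and total variance at most $\tau$. By Kolmogorov's inequality, an attempt fails with probability at most $\tau/\eta^2\le\eta$.

For $v\ge0$ with sum $s>0$, put

$$\tilde F(v):=sF(v/s),\qquad\Psi(v):=(1-2\eta)\tilde F(v)+\sum_i\rho(v_i)\ \ge0 .$$

Suppose a step adds $\xi$ to entry $i$ of $v$, where $s\ge1-\eta$. With $x:=v/s$, the new vector normalizes to $x+\frac{\xi}{s+\xi}(e(i)-x)\in S$. So by (2),

$$\tilde F(v+\xi e(i))\le(s+\xi)F(x)+\xi(e(i)-x)^\top\nabla F(x)+\frac{C\xi^2}{s+\xi}.$$

Here $\mathbf E\xi=0$ and $s+\xi\ge1-2\eta$. Thus the first term of $\Psi$ rises by at most $C\,\mathbf E\xi^2$ in expectation. The second falls by exactly $C\,\mathbf E\xi^2$, since $\rho$ is quadratic on $[0,\tau]$.

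Hence $\Psi$, stopped on failure, is a nonnegative supermartingale, starting at $\Psi(y)\le\Phi(y)$. Conditioned on success, the final vector $V$ has $\mathbf E\Psi(V)\le\Phi(y)/(1-\eta)$.

For $s\ge1-\eta$, monotonicity and concavity give $\rho(t/s)\le\rho(t)/(1-\eta)$. Therefore $\Phi(X)\le\Psi(V)/((1-\eta)(1-2\eta))$. Finally, $(1-\eta)^{-2}(1-2\eta)^{-1}\le(1-4\eta)^{-1}\le1+8\eta$. □

*Proof of Theorem 1.2.* Let $J:=\lceil1/\eta\rceil$ and $\pi_0:=0\in\mathbb R^n$, and write $F_j(x):=F(x)+\pi_j^\top x$. For $j=1,\dots,J+1$:

- apply $\mathrm{Solve}(C/(\eta\lambda))$ to $F_{j-1}$, obtaining $y_j$ with expected error at most $\eta\lambda$;
- let $x_j:=\mathrm{Round}(y_j)$;
- let $(\pi_j)_i:=\rho'((x_j)_i)\in[0,\lambda]$.

Let $d_j:=F_j(x_j)-\min_SF_j$. We show that $d_j$ is small on average.

Comparing $y_j$ with $x_*$ gives $\mathbf EF(y_j)\le(1+\eta)\lambda$. The penalty $\sum_i\rho(x_i)$ is at most $\lambda$ on $S$, so $\mathbf E\Phi(y_j)\le3\lambda$. By Lemma 3.2,

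$$\mathbf E\Phi(x_j)\le\mathbf E\Phi(y_j)+24\eta\lambda\le6\lambda .$$

Concavity of $\rho$ gives $\Phi(y_{j+1})-\Phi(x_j)\le F_j(y_{j+1})-F_j(x_j)$. The right side has expectation at most $\eta\lambda-\mathbf Ed_j$. Together these imply

$$\mathbf Ed_j\le\mathbf E\Phi(x_j)-\mathbf E\Phi(x_{j+1})+25\eta\lambda .$$

Choose $j$ uniformly from $\{1,\dots,J\}$. Since $\Phi\ge0$, summing gives $\mathbf Ed_j\le31\eta\lambda$. So $d_j\le124\eta\lambda$ with probability at least $3/4$.

Now apply Theorem 2.5 to $F_j$ and $x_j$, with $h:=124\eta\lambda$ and $\gamma:=\eta^{1/3}\lambda\le C$. Then $Q=62\eta^{1/3}/\tau$, so the output $x$ is $((1+c\eta^{1/3})/\tau)$-sparse for an absolute constant $c$. With probability at least $1/2$, its gap for $F_j$ is at most $3\gamma$. Because $\pi_j\in[0,\lambda]^n$, its gap for $F$ is then at most

$$\lambda+3\gamma=2C\tau(1+3\eta^{1/3}).$$

Set $\tau:=(1+c\eta^{1/3})/k$, and take $\eta$ to be a small enough constant multiple of $\delta^3$. Then $x$ is $k$-sparse, and the last bound is at most $(2+\delta)C/k$. The requirement $\tau\le\eta^3$ holds for $k\ge k_0(\delta)=O(\delta^{-9})$.

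In all, $O_\delta(\Gamma(k))$ evaluations are made, at $O_\delta(k)$-sparse points. As before, check the gap and repeat on failure. □

## 4 Coresets

In this section a *call* is one of two operations. The first evaluates $f$ and $\nabla f$ at a point of $S$. The second computes $x_N$ for a set $N$ no larger than the permitted coreset, with ties broken by a rule that depends only on the restriction of $f$ to $S_N$.

The upper bound comes from starting Clarkson's construction at the output of Corollary 2.4.

**Theorem 4.1.** *For integers $1\le T\le s$, a set $N$ of size $O(s)$ with $\mathbf E\operatorname{gap}(x_N)\le2C/\sqrt{sT}$ can be found with $O(T+\Gamma(s))$ calls.*

*Proof.* Let $N_0$ be the support of the output of $\mathrm{Solve}(s)$, so that $\mathbf E\operatorname{err}(x_{N_0})\le C/s$. Obtain $N_{t+1}$ from $N_t$ by adding the index of the largest entry of $\nabla f(x_{N_t})$. Summing (3) over $t<T$ gives

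$$\beta T\min_{t<T}\operatorname{gap}(x_{N_t})\le\operatorname{err}(x_{N_0})+TC\beta^2 .$$

Take $\beta:=1/\sqrt{sT}$, and return the set of least gap. □

When $T\ge\Gamma(s)$ and $n$ is large enough, this is tight up to constant factors. In this and the later lower bounds a convenient value of $C$ is used, and other values follow by scaling.

**Theorem 4.2.** *Let $s\ge2(T+1)$ and $n\ge9s(T+1)^2$. Suppose a randomized algorithm makes at most $T$ calls and returns a set $N$ with $|N|\le s$. Then for some $f$ with $C_f\le C$, with probability at least $1/2$,*

$$\operatorname{gap}(x_N)\ge\frac{C}{20\sqrt{s(T+1)}} .$$

*Proof.* Put $M:=T+1$, $a:=1/(4M)$, and $b:=1/(4s)<a$. Let $p_1,\dots,p_M$ be a uniformly random sequence of distinct indices, called the *path*. Write $\xi_0:=a$ and $\xi_t:=x_{p_t}$. Let $d_t:=(\xi_t-\xi_{t+1}-b)_+$ for $0\le t<M$, and $d_M:=0$. With the convex function $\psi(u):=u^2-(u-b)_+^2+(u-a)_+^2$, define

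$$F(x):=\sum_{i\notin\{p_1,\dots,p_M\}}x_i^2+\sum_{t=1}^M\psi(\xi_t)+\sum_{t=0}^{M-1}d_t^2 .$$

This function is convex, and $D(y,x)\le5\|y-x\|_2^2$, so we may take $C=10$. Also

$$\nabla F(x)_{p_t}=\psi'(\xi_t)+2d_t-2d_{t-1}.$$

*A set that misses part of the path has large gap.* Let $|N|\le s$, $x:=x_N$, and $\nu:=x^\top\nabla F(x)$. By optimality, $\nabla F(x)_i\ge\nu$ for $i\in N$, with equality when $x_i>0$.

First, $\nu\ge1/s=4b$. If at least half the weight is off the path, then some entry there is at least $1/(2s)$, and the claim follows. Otherwise the largest $\xi_t$ exceeds $2a$. For this $t$ we have $d_{t-1}=0$, so $\nu\ge\psi'(\xi_t)\ge2a\ge1/s$.

Let $p_{r+1}$ be the first path index not in $N$. Then $\nabla F(x)_{p_{r+1}}=-2d_r$, so

$$\operatorname{gap}(x)\ge\nu+2d_r\ge2(d_r+b).$$

Let $q\in\{0,\dots,r\}$ be largest with $\xi_q\ge a$, and put $l:=r-q+1$. For $q<t\le r$ we have $\psi'(\xi_t)\le2b$ and $\nabla F(x)_{p_t}\ge4b$, so $d_t\ge d_{t-1}+b$. It follows that

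$$d_r+b\ge lb\qquad\text{and}\qquad a\le\xi_q-\xi_{r+1}\le\sum_{t=q}^r(d_t+b)\le l(d_r+b).$$

Hence $(d_r+b)^2\ge ab$, and $\operatorname{gap}(x)\ge2\sqrt{ab}=1/(2\sqrt{sM})$, which is the claimed bound.

*The end of the path stays hidden.* Say that an evaluation at $x$ *touches* the indices with $x_i>b$, and that a restricted maximization touches the indices of its face. Regard the output as call number $M$, touching its members. Each call touches at most $4s$ indices.

Let $F^{(t)}$ be defined like $F$, with the same $a$ and $b$, but from the shorter path $p_1,\dots,p_t$. If a call touches none of $p_t,\dots,p_M$, its answers for $F$ and $F^{(t)}$ agree.

Fix the algorithm's random choices, and consider the run in which call $t$ is answered using $F^{(t)}$. In that run, call $t$ depends only on $p_1,\dots,p_{t-1}$. It therefore touches one of $p_t,\dots,p_M$ with probability at most $4sM/(n-M)$. The total over all $M$ calls is at most $1/2$. If no such touch occurs, the run is the true one, and $p_M\notin N$. Averaging over the path gives a fixed $f$ as required. □

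## 5 Lower Bounds

In this section an evaluation returns both $f(x)$ and $\nabla f(x)$, at any point of $S$, sparse or not.

### 5.1 The Constant

The usual example $F(x)=\|x\|_2^2$ gives a gap of $C_f/k$ [Jag11]. Flattening it gains a factor of two.

**Theorem 5.1.** *For $n>k\ge3$ there is an $f$ with $C_f\le1+O(k^{-1/2})$, such that every $k$-sparse point has gap at least $2/k$ and error at least $1/k-1/n$.*

*Proof.* Let $b:=2/k$, $\phi(t):=t^2-(t-b)_+^2$, and $F(x):=\sum_i\phi(x_i)$. For $t\ge0$, both $\phi(t)$ and $t\phi'(t)/2$ are at least $2t/k-1/k^2$. Summing over the support of a $k$-sparse $x$ gives $F(x)\ge1/k$ and $x^\top\nabla F(x)\ge2/k$. Some entry of $\nabla F(x)$ is zero, and $F=1/n$ at the center of $S$. This proves the two lower bounds.

For $y=x+\alpha(z-x)$, entry $i$ contributes at most $(y_i-x_i)^2$ to $D(y,x)$. So the entries with $x_i\le\sqrt b$ together contribute at most $\alpha^2\sum(z_i^2+x_i^2)\le\alpha^2(1+\sqrt b)$, where the sum is over those entries. Any other entry contributes

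$$(b-y_i)_+^2\le(y_i-x_i)^2\,b/(1-\sqrt b)^2,$$

and these terms total $O(b)\alpha^2$. □

### 5.2 Deterministic Algorithms

**Theorem 5.2.** *Suppose a deterministic algorithm makes at most $T$ evaluations, where $T\ge1$, and returns an $(n/2)$-sparse point. Then for some $f$ with $C_f\le C$, that point has error at least $C/(32T)$.*

*Proof.* Put $\mu:=1/(4T)$. Let $\phi(u):=u$ for $u\ge0$, and $\phi(u):=\mu(e^{u/\mu}-1)$ for $u<0$. The function $G(u,v):=v+\phi(u-v)$ is convex, continuously differentiable, and nondecreasing in each argument. It satisfies

$$v-\mu\le G(u,v)\le\max\{u,v\}. \tag{5}$$

When $u\ge v$, its value is $u$ and its gradient is $(1,0)$.

Let $x_1,\dots,x_T$ be the evaluation points, and $x_{T+1}$ the output. When $x_t$ is presented, define

$$\ell_t(x):=\sum_{i:\,(x_t)_i>1/n}(x_i-1/n).$$

Put $F_{r,r}:=\ell_r$, and $F_{t,r}:=G(\ell_t,F_{t+1,r})$ for $t<r$. These functions are convex. Answer evaluation $t$ using $F_{1,t}$, and at the end let $F:=F_{1,T+1}$.

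*The answers are correct for $F$.* Among all sums of $(x_t)_i-1/n$ over sets of indices, $\ell_t(x_t)$ is the largest. So $\ell_t(x_t)\ge\ell_j(x_t)$ for every $j$, and by (5), $\ell_t(x_t)\ge F_{t+1,T+1}(x_t)$. Thus $F_{t,T+1}$ has the same value and gradient at $x_t$ as $\ell_t$. By the chain rule, the same is true of $F$ and $F_{1,t}$.

*The nonlinearity is at most $8T$.* Restrict all functions to a line $x+\alpha(z-x)$ with $x,z\in S$, and write $F_t$ for $F_{t,T+1}$. Each $\ell_t$ has slope in $[-1,1]$. Each $F_t'$ is a convex combination of these slopes.

The function $u:=\ell_t-F_{t+1}$ is concave, so $\{u\ge0\}$ is an interval. By induction, $F_t$ is piecewise smooth. With $q:=\phi'(u)\in[0,1]$, and using $\phi''\le\phi'/\mu$, on each piece

$$F_t''\le(1-q)F_{t+1}''+q\cdot4/\mu .$$

By induction $F_1''\le4/\mu$, so we may take $C=2/\mu=8T$.

*The error is large.* At the center of $S$, $F=0$. Since the output is $(n/2)$-sparse, $\ell_{T+1}(x_{T+1})\ge1/2$. By (5), $F(x_{T+1})\ge1/2-T\mu=1/4=C/(32T)$. □

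So among deterministic gradient methods with sparse output, the Frank-Wolfe algorithm is optimal up to a constant factor.

### 5.3 Randomized Algorithms

The last step of the next proof is the sample compression argument [LW86], which Clarkson uses for tail estimates.

**Theorem 5.3.** *There are absolute constants $c_0,c_1>0$ for which the following holds. Let $T\ge1$ and $n\ge c_0T^3$. For any randomized algorithm making at most $T$ evaluations, there is an $f$ with $C_f\le C$ such that, with probability at least $2/3$, the output has error at least*

$$\frac{c_1C}{\ln(T+1)}\min\Big\{\frac1T,\frac{\ln n}{T^2}\Big\}.$$

*Proof.* We choose $f$ at random, so it is enough to treat deterministic algorithms. Put

$$M:=320T,\quad\gamma:=\min\Big\{\frac12,\sqrt{\frac{\ln n}{12M}}\Big\},\quad\theta:=\frac\gamma4,\quad\Delta:=\frac\theta M,\quad\mu:=\frac{\Delta}{\ln(M+1)} .$$

For $j=1,\dots,M$, *row* $j$ is the function $r_j(x):=a_j^\top x-\theta Z_j$. The $a_j$ are uniform in $\{-1,1\}^n$, the $Z_j$ are exponential with mean one, and all are independent. With $\chi(u):=(u+1/M)\ln(1+Mu)-u$, define

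$$F(x):=\max_p\sum_j\big(p_jr_j(x)-\mu\chi(p_j)\big),$$

where $p$ ranges over probability vectors in $\mathbb R^M$. For a nonempty set $I$ of rows, define $F_I$ in the same way, with $p$ supported on $I$.

*Properties of $F$.* We have $\chi(0)=0$ and $0\le\chi'\le\ln(M+1)$ on $[0,1]$, so

$$\max_jr_j-\Delta\le F\le\max_jr_j .$$

By the Cauchy-Schwarz inequality, $\sum_j\chi''(p_j)v_j^2\ge\|v\|_1^2/2$. Thus the maximizing $p$ is unique, and $\nabla F=\sum_jp_ja_j$. By the duality of strong convexity and smoothness, $D(y,x)\le\max_j(a_j^\top(y-x))^2/\mu$. We may therefore take $C=4/\mu$, and the same bound holds for each $F_I$.

The optimality conditions for $p$ show that $p_j>0$ only if $r_j(x)$ is within $\Delta$ of the largest row value. If $I$ contains all such rows, then $F_I$ and $F$ have the same value and gradient at $x$.

*The minimum is low.* Let $W_i:=\prod_j(1-2\gamma a_{ji})\ge0$. For fixed $j$, the $n$ variables $W_i(a_{ji}+\gamma)$ are independent. They have mean $-\gamma$, and second moment at most $4(1+4\gamma^2)^M\le4n^{1/3}$. By Chebyshev's inequality, their sum is negative for all $j$, except with probability at most

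$$\frac{4M}{\gamma^2n^{2/3}}\le\frac{48M^2}{n^{2/3}}\le\frac18,$$

when $c_0$ is large. The point of $S$ proportional to $W$ then has $F\le-\gamma$.

*Few rows are seen.* Condition on the $a_j$. At each evaluation point, let $L$ be the largest value of a row not yet exposed, and *expose* all unexposed rows whose value is at least $L-\Delta$. The exposed rows determine the answer, and so also the next evaluation point.

At a given evaluation, condition on all earlier exposures, including the values $Z_j$ of the exposed rows. Condition also on $L$ and on the row attaining it. The remaining $Z_j$ are independent, and each is conditioned only to exceed some threshold, which ensures $r_j<L$. Row $j$ is exposed only if $Z_j$ is within $\Delta/\theta=1/M$ of its threshold. By memorylessness, this has probability at most $1/M$.

So each evaluation exposes at most two rows in expectation. With probability at least $7/8$, at most $16T$ rows are exposed in all. In that case the run on $F$ is the same as the run on $F_I$, for some $I$ of size $16T$.

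*The output is high.* For fixed $I$, the output $x^I$ of the run on $F_I$ is independent of the rows outside $I$. Each of those rows independently has $r_j(x^I)\ge-\theta$ with probability at least $(1-1/e)/2>0.3$. The probability that some $I$ of size $16T$ has no such row is at most

$$\binom{320T}{16T}\,0.7^{304T}\le(20e)^{16T}\,0.7^{304T}\le e^{-40}.$$

Altogether, with probability at least $2/3$ the minimum is at most $-\gamma$, and the output has $F\ge-\theta-\Delta\ge-\gamma/2$. The error is then at least

$$\frac\gamma2=\frac{C\gamma^2}{32M\ln(M+1)}.\qquad\square$$

The bound quoted in §1 follows by taking $T$ to be a small constant multiple of $\sqrt{k\ln n/\ln k}$, with $k$ large.

## 6 Specific Cases

The formulations and bounds on $C_f$ used here are from [Cla10]. In each case an evaluation takes a constant number of passes over the data.

**Enclosing balls.** Let $A$ have columns $p_i$, and let $f(x)=\sum_ix_i\|p_i\|^2-\|Ax\|^2$. Then $f(x)+\operatorname{gap}(x)=\max_i\|p_i-Ax\|^2$, while $f(x)$ is at most the squared radius of the smallest ball containing the points in the support of $x$. We may take $C=4\max_i\|p_i-p_1\|^2$.

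By Theorem 2.6, $O(\sqrt{\ln n/\epsilon})$ expected passes give $O(1/\epsilon)$ input points and a center in their convex hull. All input points are within distance $(1+\epsilon)r$ of that center, where $r$ is the radius of the smallest ball containing the chosen points. The Frank-Wolfe bound is $O(1/\epsilon)$ passes. (Algorithms that sample entries of $A$, such as [CHW12], work in a different model.)

**Support vector machines.** Let $f(x)=-\|Ax\|^2$, where the columns of $A$ are the signed examples. Suppose they have diameter at most $d$, and the optimal margin is $G>0$. Then $C_f\le d^2$, and the normal vector $Ax$ has margin at least $G-\operatorname{gap}(x)/(2G)$. For small $\epsilon$, Theorem 1.2 gives margin $(1-\epsilon)G$ with $\lceil(1+\delta)d^2/(\epsilon G^2)\rceil$ support vectors, in $O_\delta((d/G)\sqrt{\ln n/\epsilon})$ expected passes.

**Adaboost.** For the logarithm of the exponential loss with scale parameter $\kappa$, we have $C_f\le4\kappa^2$. A combination of $O(\kappa^2/\epsilon)$ classifiers with gap $\epsilon$ is found in $O(\kappa\sqrt{\ln n/\epsilon})$ expected rounds.

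## 7 Conclusions

For deterministic algorithms, sparse approximation requires a number of gradients proportional to the number of nonzero entries. With randomization, about the square root of that number suffices, even for the duality gap at the optimal constant. Coresets of optimal size do not share in this saving.

The algorithms here need a bound on $C_f$, and all $n$ entries of each gradient, while the Frank-Wolfe algorithm needs only the position of the largest entry. The hidden constants are large, and no attempt has been made to optimize the dependence on $\delta$. A factor of $\sqrt{\ln k}$ remains between Theorems 1.2 and 5.3, and we do not know which of them is tight.
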